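\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{times}
\usepackage{booktabs}

\newcommand{\conv}{\mathrm{conv}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hd}{\mathcal{H}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\hP}{\widehat{P}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\title{\LARGE \bf Sample Complexity of Constrained Markov Decision Processes\\ over All Initial Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

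\begin{document}
\maketitle

\begin{abstract}
The solution of a Constrained Markov Decision Process (CMDP) depends on the initial state distribution. We determine, up to logarithmic factors, how many samples of unknown dynamics are needed to solve a CMDP for all initial distributions at once. Consider $S$ states, $A$ actions, $K$ constraints, effective horizon $H$, accuracy $\epsilon$ and Slater margin $\zeta$, and put $\kappa=\epsilon\zeta/H^2$. Estimating every optimal value takes $\widetilde\Theta(SAH\kappa^{-2}\min\{S,\log K\})$ samples. Producing a feasible $\epsilon$-optimal policy for every distribution takes $\widetilde\Theta(SAH\kappa^{-2}\min\{S,K,\kappa^{-2}\log K\})$ samples, which scales as $\epsilon^{-4}$ in large models. The gap disappears if the policy may adapt during a number of deployment episodes that is independent of $S$ and $A$. Our main tool is a chaining bound for Bellman equations with optimal dependence on the horizon.
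\end{abstract}

\section{Introduction}

Constrained Markov Decision Processes (CMDPs) describe control problems in which one expected cumulative reward is optimized while others must meet prescribed levels \cite{altman}. Because the levels are imposed on expectations, they couple the decisions made in different states, and the solution depends on the distribution of the initial state. A single policy solves an unconstrained MDP from every start. A CMDP is instead a family of problems indexed by the probability simplex.

Continuity properties of CMDPs are classical \cite{altmanshwartz}. Tercan and Ozay \cite{tercan} asked how to quantify the optimal value, and the regret of a policy, under distributions for which the CMDP has not been solved. They gave bounds for known dynamics, and they named uncertain dynamics and adaptive policies as the next steps. When the dynamics must be learned, the scarce resource is data. The basic question is then how much more data it takes to solve a CMDP for all initial distributions than for one.

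For an unconstrained MDP, no more is needed. With $S$ states, $A$ actions and effective horizon $H$, the minimax number of samples is $\widetilde\Theta(SAH^3/\epsilon^2)$, and the resulting policy is $\epsilon$-optimal from every state \cite{azar,sidford,agarwal,li}. For one constraint and one initial distribution with Slater margin $\zeta$, it is $\widetilde\Theta(SAH^5/(\epsilon^2\zeta^2))$ \cite{vaswani}. An online counterpart, also with one constraint, is given in \cite{liu}. The recent minimax results for adversarial rewards \cite{litsuchiya,zhang} compete with one fixed policy from a fixed start, so they give no guarantee that is uniform over initial distributions.

Uniform guarantees can be obtained by learning the model well enough for many rewards. In finite-horizon models, this costs a factor $\log M$ for $M$ fixed rewards \cite{task}, a factor $S$ for all rewards \cite{jin}, and a factor $\min\{K,S\}$ in the known bounds for $K$ objectives or constraints \cite{wu,miryoosefi}. These results do not tell us what is necessary when the reward, utilities and thresholds are fixed and only the initial distribution varies.

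In this paper, we answer the question with upper and lower bounds that match in all parameters, up to logarithmic factors. The answer differs for values and for policies. The whole optimal value function costs only a factor $\min\{S,\log K\}$ over the one-constraint, one-distribution rate, and the linear program of the empirical model attains this. Policies for all distributions cost a factor $\min\{S,K,\kappa^{-2}\log K\}$, where $\kappa=\epsilon\zeta/H^2$. The dependence on the number of constraints can therefore be exponentially worse for policies than for values. We then show that feedback at deployment removes the extra cost, even when the initial distribution is unknown and changes between episodes.

\section{Preliminaries}

This section fixes the model and states the two problems.

\subsection{Constrained Markov Decision Process (CMDP)}

A CMDP has a set $\X$ of $S$ states, a set $\A$ of $A$ actions, a transition kernel $P$ and a discount factor $\gamma\in[0,1)$. We write $H=1/(1-\gamma)$. The reward $r$ and the utilities $c_1,\dots,c_K$, with $K\ge1$, map $\X\times\A$ to $[-1,1]$. The thresholds are $\tau\in[-H,H]^K$. Policies may be randomized and history dependent. In particular, a \emph{mixture} draws a policy at time zero and follows it thereafter.

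For $f:\X\times\A\to\Real$, let
\[
V_f^\pi(s)=\E^\pi\Big[\sum_{t\ge0}\gamma^tf(S_t,A_t)\,\Big|\,S_0=s\Big],
\]
and let $V_f^\pi(\beta)=\beta^\top V_f^\pi$ for an initial distribution $\beta$. The unconstrained optimal value vector is $W_f=\max_\pi V_f^\pi$. Both $V_f^\pi$ and $W_f$ are $H$-Lipschitz in $f$ for the maximum norm $\|\cdot\|$. The optimal value of the CMDP is
\[
V^*(\beta)=\max\{V_r^\pi(\beta): V_{c_i}^\pi(\beta)\ge\tau_i\ \ \forall i\in[K]\}.
\]

\begin{definition}[from \cite{tercan}]
A policy $\pi$ has $(0,\epsilon)$-regret at $\beta$ if $V_{c_i}^\pi(\beta)\ge\tau_i$ for all $i$ and $V_r^\pi(\beta)\ge V^*(\beta)-\epsilon$.
\end{definition}

Let $B_\zeta$ be the set of distributions with Slater margin at least $\zeta$. That is, $\beta\in B_\zeta$ if some policy has $V_{c_i}^\pi(\beta)\ge\tau_i+\zeta$ for all $i$.

\subsection{Dual formulation of CMDPs}

For $\lambda\in\Real_{\ge0}^K$, put $r_\lambda=r+\sum_i\lambda_ic_i$. Linear programming duality \cite{altman} gives
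\begin{equation}\label{eq:dual}
V^*(\beta)=\inf_{\lambda\ge0}D_\beta(\lambda),\quad D_\beta(\lambda)=\beta^\top W_{r_\lambda}-\lambda^\top\tau,
\end{equation}
where both sides equal $-\infty$ if the CMDP is infeasible.

\subsection{Sampling model}

Everything except $P$ is known. One sample is an independent draw from $P(\cdot|s,a)$, for a pair $(s,a)$ that the algorithm may choose adaptively. Fix $\epsilon,\zeta\in(0,H]$.

\begin{problem}\label{prob:value}
Output a function $\widehat V$ with $|\widehat V(\beta)-V^*(\beta)|\le\epsilon$ for all $\beta\in B_\zeta$.
\end{problem}

\begin{problem}\label{prob:policy}
Output a map $\beta\mapsto\pi_\beta$ such that $\pi_\beta$ has $(0,\epsilon)$-regret at $\beta$ for all $\beta\in B_\zeta$.
\end{problem}

Let $n_V$ and $n_\Pi$ be the smallest numbers of samples with which these problems can be solved, on every CMDP of the given size, with probability at least $3/4$. We use the notation
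\begin{gather*}
\kappa=\frac{\epsilon\zeta}{H^2},\qquad n_0=\frac{SAH}{\kappa^2}=\frac{SAH^5}{\epsilon^2\zeta^2},\\
d_V=\min\{S,\log(K+1)\},\\
d_\Pi=\min\{S,\,K,\,\kappa^{-2}\log(K+1)\}.
\end{gather*}
The symbols $\tO$ and $\widetilde\Theta$ hide logarithms of $S$, $A$, $H$ and the inverse accuracy. They never hide $\log K$.

Our algorithms draw $N$ samples from each pair. We write $\hP$ for the empirical kernel and put a hat on quantities computed from it. For a kernel $Q$ and a vector $V$, the functions $QV$ and $\Var_QV$ on $\X\times\A$ are the mean and variance of $V$ at the next state.

\section{Obtaining Upper Bounds}\label{sec:upper}

By Equation~\eqref{eq:dual}, we need to control $W_{r_\lambda}$ for all $\lambda$ at once. We first prove a general result for classes of rewards and then apply it to the two problems.

\subsection{Bound from Chaining of Bellman Equations}

A union bound over a fine net of multipliers loses a factor of about $\min\{K,\kappa^{-2}\log K\}$. We avoid this loss by chaining \cite{dudley}, with one Bellman equation for each scale. The argument also uses the exponential operator of risk-sensitive control \cite{howard}, the total variance idea of \cite{azar}, and the leave-one-state-out idea of \cite{agarwal}.

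For a kernel $Q$ and $\theta>0$, define
\[
\Psi_\theta^QV=-\theta^{-1}\log Q\,e^{-\theta V}.
\]
This operator is monotone and commutes with adding constants, so it is $1$-Lipschitz. If $\theta\|V\|\le1/4$, then Jensen's inequality and the bound $e^x\le1+x+x^2$ for $|x|\le1$ give
\begin{equation}\label{eq:psi}
0\le QV-\Psi_\theta^QV\le\theta\,\Var_QV.
\end{equation}

Fix an integer $J\ge1$ and put
\[
R_j=3H2^{-j},\qquad \theta_j=\frac{4^j2^{-J}}{48H},
\]
so that $\theta_jR_j=2^{j-J}/16$. Call a sequence of rewards $f_0=0,f_1,\dots,f_J$ \emph{admissible} if $\|f_j-f_{j-1}\|\le3\cdot2^{-j}$ for all $j\ge1$. Call it a \emph{chain for $f$} if $\|f-f_j\|\le2^{-j}$ for all $j\ge0$. Every chain is admissible.

Given $Q$ and an admissible sequence, set $g_0=0$. For $j=1,\dots,J$, define $\Delta_j\in\Real^{\X}$ and $g_j\in\Real^{\X\times\A}$ by
\begin{equation}\label{eq:rec}
\begin{aligned}
Z_j&=f_j-f_{j-1}-g_{j-1}+\gamma\Psi_{\theta_j}^Q\Delta_j,\\
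\Delta_j(s)&=\max_aZ_j(s,a),\\
g_j(s,a)&=\Delta_j(s)-Z_j(s,a).
\end{aligned}
\end{equation}
The first two lines are the fixed point equation of a $\gamma$-contraction, so $\Delta_j$ exists and is unique. Since $\min_ag_{j-1}(s,a)=0$, this contraction preserves the ball of radius $R_j$. Hence $\|\Delta_j\|\le R_j$. Note that $\Delta_j$ depends only on $Q$ and $f_1,\dots,f_j$. The \emph{policy of the sequence} plays in each state $s$ the first action with $g_J(s,a)=0$.

\begin{lemma}\label{lem:det}
Let $\Delta_j$ and $\pi$ be obtained from $Q$ and a chain for $f$. Suppose that a kernel $Q'$ satisfies
\begin{equation}\label{eq:transfer}
\Psi_{\theta_j}^Q\Delta_j\le Q'\Delta_j+2^{-J}\qquad\forall j\in[J].
\end{equation}
Then $V_f^{\pi,Q'}\ge W_f^Q-8JH2^{-J}$, where the superscripts indicate the kernel.
\end{lemma}

\begin{proof}
Put $U_k=\sum_{j\le k}\Delta_j$ and $b_j=\gamma(Q\Delta_j-\Psi^Q_{\theta_j}\Delta_j)\ge0$. Summing Equation~\eqref{eq:rec} over $j\le k$ gives, at every pair $(s,a)$,
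\begin{equation}\label{eq:sum}
U_k-\gamma QU_k=f_k+g_k-\sum_{j\le k}b_j.
\end{equation}
Choosing actions with $g_k=0$ shows that $U_k\le W^Q_{f_k}\le W_f^Q+H2^{-k}$.

Fix a deterministic stationary policy that is optimal for $f$ under $Q$. Write $[h]$ for its value vector under $Q$ with reward $h$. Then $[f_k]\ge W_f^Q-H2^{-k}$, and $[V-\gamma QV]=V$ for every vector $V$. Let $B=\sum_{j\le J}\|[b_j]\|$. Applying $[\cdot]$ to Equation~\eqref{eq:sum} yields
\begin{align}
[g_k]&\le2H2^{-k}+\textstyle\sum_{j\le k}[b_j],\label{eq:gap}\\
U_J&\ge W_f^Q-H2^{-J}-B.\label{eq:UJ}
\end{align}

To bound $B$, fix $j$ and put $Y=R_j-\Delta_j$, which takes values in $[0,2R_j]$. By Equation~\eqref{eq:rec},
\[
Y-\gamma QY\le h:=2R_j/H+b_j+g_{j-1}.
\]
Since $h\ge0$ and $0\le Y+\gamma QY\le4R_j$,
\begin{align*}
\gamma\Var_Q\Delta_j&\le\gamma Q(Y^2)-(\gamma QY)^2\\
&\le\gamma Q(Y^2)-Y^2+4R_jh.
\end{align*}
We have $[\gamma Q(Y^2)-Y^2]=-Y^2\le0$, and Equation~\eqref{eq:gap} gives $[h]\le10H2^{-j}+B$. Therefore, by Equation~\eqref{eq:psi},
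\[
[b_j]\le4\theta_jR_j[h]\le\tfrac52H2^{-J}+\tfrac14\,2^{j-J}B.
\]
Summing over $j$ gives $B\le\frac52JH2^{-J}+B/2$, so $B\le5JH2^{-J}$.

Finally, $g_J=0$ at the actions of $\pi$. At those actions, Equations~\eqref{eq:transfer} and~\eqref{eq:sum} give
\[
U_J\le f+(J+1)2^{-J}+\gamma Q'U_J.
\]
Hence $U_J\le V_f^{\pi,Q'}+(J+1)H2^{-J}$. Together with Equation~\eqref{eq:UJ} and $6J+2\le8J$, this proves the claim.
\end{proof}

We will use this lemma with $(Q,Q')=(P,\hP)$ and with $(Q,Q')=(\hP,P)$. The next estimate covers both directions.

\begin{lemma}\label{lem:conc}
Fix a pair $(s,a)$ and a vector $V$. Let $\theta\|V\|\le1/4$ and $0<\theta u\le1$. At $(s,a)$, each of the events
\[
\Psi_\theta^PV>\hP V+u,\qquad \Psi_\theta^{\hP}V>PV+u
\]
has probability at most $e^{-N\theta u/4}$.
\end{lemma}

\begin{proof}
The first bound follows from Markov's inequality, because $\E e^{-N\theta\hP V}=e^{-N\theta\Psi_\theta^PV}$.

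For the second, let $Y_n=-\theta(V(s_n')-PV)$, where $s'_n$ is the $n$th sample. These variables are independent and centered, and $|Y_n|\le1/2$. The function $\phi(y)=\exp((1-e^y)/2)$ is concave for $y\le\log2$, so $\E\prod_n\phi(Y_n)\le1$. On the second event,
\[
\frac1N\sum_ne^{Y_n}<e^{-\theta u}\le1-\frac{\theta u}2,
\]
and thus $\prod_n\phi(Y_n)>e^{N\theta u/4}$. Markov's inequality applies again.
\end{proof}

\begin{theorem}\label{thm:chain}
Let $\F\subseteq[-1,1]^{\X\times\A}$ have, for each $j\ge1$, a $2^{-j}$-net $\F_j$ in the maximum norm with $\log|\F_j|\le4^jL$. Given $\alpha,\delta\in(0,1)$, let $J$ be the least positive integer with $16J2^{-J}\le\alpha$, and let
\[
N\ge384H4^J\Big(2L+(J+2)\log(6H)+\log\frac{4SA}\delta\Big).
\]
With probability at least $1-\delta$, the following holds for every $f\in\F$ and every chain for $f$ with $f_j\in\F_j$, $j\in[J]$. If $\widehat\pi$ is the policy of the chain under $\hP$, then
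\[
\|\widehat W_f-W_f\|\le\alpha H,\qquad V_f^{\widehat\pi}\ge W_f-\alpha H.
\]
In particular, $N=\tO(H\alpha^{-2}(L+\log(2/\delta)))$ suffices.
\end{theorem}

\begin{proof}
For $Q=P$, the vector $\Delta_j$ is deterministic once $f_1,\dots,f_j$ are fixed. For $Q=\hP$, it depends on the data, and we first remove this dependence one state at a time.

Fix a state $s$ and numbers $v_k\in[-R_k,R_k]$, $k\le j$. Run Equation~\eqref{eq:rec} with $Q=\hP$ at all states other than $s$, and impose $\Delta_k(s)=v_k$ at $s$. Call the solutions $\Delta_k^{s,v}$. As before, they are unique and satisfy $\|\Delta_k^{s,v}\|\le R_k$. For fixed $v$, they are independent of the samples drawn at $s$. By uniqueness, the choice $v_k=\Delta_k(s)$ recovers the original vectors.

Suppose each $v_k$ is changed by at most $\omega$. Let $x_k$ and $y_k$ be the resulting changes, in maximum norm, of $\Delta_k^{s,v}$ and of $g_k$ outside $s$. Then $y_0=0$ and
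\[
x_k\le\max\{\omega,\,y_{k-1}+\gamma x_k\},\qquad y_k\le y_{k-1}+2x_k.
\]
The first inequality gives $x_k\le\max\{\omega,Hy_{k-1}\}$. By induction, $x_k\le(3H)^{k-1}\omega$ and $y_k\le3(3H)^{k-1}\omega$. Take $\omega=(6H)^{-J}/4$ and restrict each $v_k$ to an $\omega$-net of $[-R_k,R_k]$ with at most $(6H)^{J+2}$ points. Then $\Delta_j$ is within $2^{-J}/4$ of $\Delta_j^{s,v}$ for some grid point $v$.

Now apply Lemma~\ref{lem:conc} at each pair $(s,a)$, with $\theta=\theta_j$ and $u=2^{-J}/2$. Use the first event for the vector $\Delta_j$ built from $P$. Use the second for the vectors $\Delta_j^{s,v}$, conditionally on the samples at the other states. Each event has probability at most $\exp(-N4^{j-J}/(384H))$.

At level $j$ there are at most $\exp(2\cdot4^jL)$ admissible prefixes drawn from the nets, and at most $(6H)^{(J+2)j}$ grid points. By the choice of $N$, the total failure probability is at most
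\[
\sum_{j\ge1}2SA\Big(\frac{\delta}{4SA}\Big)^{4^j}\le\delta.
\]
Passing from $\Delta_j^{s,v}$ to $\Delta_j$ costs at most $2^{-J}/2$. So, outside the failure event, Equation~\eqref{eq:transfer} holds in both directions for all chains. Lemma~\ref{lem:det} then gives
\[
\widehat W_f\ge W_f-\frac{\alpha H}2,\qquad W_f\ge V_f^{\widehat\pi}\ge\widehat W_f-\frac{\alpha H}2,
\]
which imply both claims. The last statement follows from $2^J=O(\alpha^{-1}\log(2/\alpha))$.
\end{proof}

We also need the following policy evaluation bound, which is known for a single pair \cite{li}.

\begin{corollary}\label{cor:eval}
Fix $M$ pairs $(\pi,f)$ with $\pi$ deterministic and stationary and $\|f\|\le1$. Then $N=\tO(H\alpha^{-2}\log(2M/\delta))$ ensures, with probability at least $1-\delta$, that $\|\widehat V_f^\pi-V_f^\pi\|\le\alpha H$ for all of them. With $N=\tO(H\alpha^{-2}(S+\log(2/\delta)))$, the same holds for all such pairs simultaneously.
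\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:chain} to the one-action MDP defined by $\pi$, with $\F=\{f\}$, $L=0$ and failure probability $\delta/M$. For the second claim, only the $S$ numbers $f(s,\pi(s))$ matter. Rounding them toward zero to multiples of $\alpha/4$ changes each value by at most $\alpha H/4$, and leaves at most $(A(8/\alpha+1))^S$ pairs. Apply the first claim to these with accuracy $\alpha/2$.
\end{proof}

\subsection{Bound for the Optimal Value $V^*(\beta)$}

From now on, $\alpha=\kappa/100$.

\begin{proposition}\label{prp:lag}
For some $N=\tO(H\kappa^{-2}(d_V+\log(2/\delta)))$, one can compute deterministic stationary policies $\widehat\pi_\lambda$ from $\hP$ such that, with probability at least $1-\delta$, for all $\lambda\ge0$,
\begin{equation}\label{eq:uniform}
\begin{aligned}
\|\widehat W_{r_\lambda}-W_{r_\lambda}\|&\le(1+\|\lambda\|_1)\alpha H,\\
\|V_{r_\lambda}^{\widehat\pi_\lambda}-W_{r_\lambda}\|&\le(1+\|\lambda\|_1)\alpha H.
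\end{aligned}
\end{equation}
All these policies lie in a set $\Pi$, determined by $\hP$, with $\log|\Pi|=\tO(d_\Pi)$.
\end{proposition}

\begin{proof}
The reward $r_\lambda/(1+\|\lambda\|_1)$ lies in $\F=\conv\{r,c_1,\dots,c_K\}$. If $S\le\log(K+1)$, let $\widehat\pi_\lambda$ be optimal for $r_\lambda$ under $\hP$, and use the second claim of Corollary~\ref{cor:eval} with accuracy $\alpha/2$. In this case $d_\Pi=S$ and $|\Pi|\le A^S$.

Otherwise, we use Maurey's sampling argument \cite{pisier}. Given $f\in\F$, draw $m_j=\lceil2\cdot4^j\log(4SA)\rceil$ of the $K+1$ generators independently, according to the weights of $f$. By Hoeffding's inequality and a union bound over the $SA$ pairs, their average is within $2^{-j}$ of $f$ with probability at least $1/2$. So the averages of $m_j$ generators form a $2^{-j}$-net $\F_j$, and
\[
|\F_j|\le\min\{(K+1)^{m_j},\,(m_j+1)^{K+1}\}.
\]
Theorem~\ref{thm:chain} applies with $L=3\log(4SA)\log(K+1)$. Let $\Pi$ consist of the policies, under $\hP$, of all admissible sequences drawn from these nets. Then $|\Pi|\le\min\{A^S,\prod_{j\le J}|\F_j|\}$, which gives the stated size.
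\end{proof}

\begin{theorem}\label{thm:value}
Let $\widehat V^*(\beta)$ be the optimal value of the CMDP with kernel $\hP$. With $\tO(n_0(d_V+\log(2/\delta)))$ samples, $\widehat V^*$ solves Problem~\ref{prob:value} with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Assume Equation~\eqref{eq:uniform} and let $\beta\in B_\zeta$. The Slater policy gives $D_\beta(\lambda)\ge-H+\zeta\|\lambda\|_1$. Moreover,
\[
|\widehat D_\beta(\lambda)-D_\beta(\lambda)|\le(1+\|\lambda\|_1)\alpha H,
\]
and $\alpha H\le\zeta/100$. Hence both dual functions exceed $H$ when $\|\lambda\|_1\ge4H/\zeta$. Both are at most $H$ at $\lambda=0$. Their infima are therefore attained on $\|\lambda\|_1\le4H/\zeta$, where the functions differ by at most $5\alpha H^2/\zeta\le\epsilon$. Equation~\eqref{eq:dual} completes the proof.
\end{proof}

\begin{remark}
Equation~\eqref{eq:uniform} makes the duality bound of \cite{tercan} usable with learned dynamics. It gives $V^*(\beta)\le\widehat D_\beta(\lambda)+(1+\|\lambda\|_1)\alpha H$ for every $\beta$ and every $\lambda\ge0$, including multipliers computed from the same data. It does not involve $\tau$, so our upper bounds also hold for all thresholds at once.
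\end{remark}

\subsection{Bound for $(0,\epsilon)$-Regret Policies}\label{sec:policy}

The policies $\widehat\pi_\lambda$ need not be feasible, so we mix them. We select the multipliers by exponential weights, as in \cite{le}, and control violations by a drift argument in the spirit of \cite{yu}. For later use, the initial distribution $\beta_t\in B_\zeta$ may vary with the round $t$.

Put $\Lambda=8H/\zeta$, $\xi=5\alpha H$ and $\nu=\alpha/(5H)$. Keep a distribution $w_t$ on $\{0,\dots,K\}$, starting from $w_1(0)=1/2$ and $w_1(i)=1/(2K)$. In round $t=1,\dots,T$:
\begin{enumerate}
\item Set $\lambda_t=\Lambda(w_t(1),\dots,w_t(K))$ and $\pi_t=\widehat\pi_{\lambda_t}$.
\item Obtain estimates $y_t(i)\in[-H,H]$ of $V_{c_i}^{\pi_t}(\beta_t)$.
\item Set $G_t(0)=0$ and $G_t(i)=\tau_i+\xi-y_t(i)$, and update $w_{t+1}\propto w_te^{\nu G_t}$.
\end{enumerate}
Denote the errors by $e_t(i)=y_t(i)-V_{c_i}^{\pi_t}(\beta_t)$, with $e_t(0)=0$.

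\begin{lemma}\label{lem:mw}
Assume Equation~\eqref{eq:uniform} and $T\ge5\alpha^{-2}\log(2K)$. Suppose that over every interval of rounds, the sum of $w_t^\top e_t$ and the sum of each $e_t(i)$ are at most $\alpha HT$ in absolute value. Then
\begin{equation}\label{eq:avg}
\begin{gathered}
\frac1T\sum_tV_{c_i}^{\pi_t}(\beta_t)\ge\tau_i\quad\forall i\in[K],\\
\frac1T\sum_t\big(V^*(\beta_t)-V_r^{\pi_t}(\beta_t)\big)\le\epsilon.
\end{gathered}
\end{equation}
\end{lemma}

\begin{proof}
Let $E=\alpha HT$. Each of $\nu^{-1}\log(2K)$, $\frac92\nu H^2T$ and $3H$ is at most $E$. Define
\[
\Phi_t=\sum_{i=0}^Kw_1(i)\exp\Big(\nu\sum_{u<t}G_u(i)\Big).
\]
Then $\Phi_1=1$, $\Phi_t\ge1/2$ and $w_t(0)=1/(2\Phi_t)$. Since $|G_t(i)|\le3H$, Hoeffding's lemma gives
\begin{equation}\label{eq:pot}
\log\Phi_{t+1}\le\log\Phi_t+\nu w_t^\top G_t+\tfrac92\nu^2H^2.
\end{equation}
Put $\bar G_t=G_t+e_t$. By Equation~\eqref{eq:uniform}, every policy $\pi$ satisfies the following, with all values taken at $\beta_t$:
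\begin{equation}\label{eq:br}
\begin{aligned}
V_r^{\pi_t}-\Lambda w_t^\top\bar G_t\ge{}&V_r^\pi+\sum_i\lambda_{t,i}(V_{c_i}^\pi-\tau_i-\xi)\\
&-(1+\|\lambda_t\|_1)\alpha H.
\end{aligned}
\end{equation}

For the reward, take $\pi$ optimal for $\beta_t$. The right-hand side of Equation~\eqref{eq:br} is then at least $V^*(\beta_t)-7\Lambda\alpha H$. Summing Equation~\eqref{eq:pot} gives $\sum_tw_t^\top G_t\ge-2E$, so $\sum_tw_t^\top\bar G_t\ge-3E$. The average regret is thus at most $10\Lambda\alpha H\le\epsilon$.

For the constraints, let $t_0\le T$ be the last round with $w_{t_0}(0)\ge1/2$, so that $\Phi_{t_0}\le1$. For $t>t_0$ we have $\|\lambda_t\|_1>4H/\zeta$. Taking the Slater policy in Equation~\eqref{eq:br} gives
\[
\Lambda w_t^\top\bar G_t\le2H+\alpha H-(\zeta-6\alpha H)\|\lambda_t\|_1\le0.
\]
Summing Equation~\eqref{eq:pot} from $t_0$ to $T$ therefore yields $\nu^{-1}\log\Phi_{T+1}\le3H+2E\le3E$. Since $w_1(i)=1/(2K)$, it follows that $\sum_tG_t(i)\le4E$. Hence $\sum_t\bar G_t(i)\le5E=\xi T$, which is the first claim.
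\end{proof}

\begin{theorem}\label{thm:policy}
Problem~\ref{prob:policy} can be solved with probability at least $1-\delta$ from $\tO(n_0(d_\Pi+\log(2/\delta)))$ samples. Each $\pi_\beta$ is a mixture of $O(\kappa^{-2}\log(2K))$ deterministic stationary policies.
\end{theorem}

\begin{proof}
Use one batch of samples for Proposition~\ref{prp:lag}. Conditionally on it, apply Corollary~\ref{cor:eval} to an independent second batch and the $K|\Pi|$ pairs $(\pi,c_i)$ with $\pi\in\Pi$. Allow failure probability $\delta/2$ in each step. The sample bound holds because $d_V\le d_\Pi$ and $\min\{S,\log(K|\Pi|)\}=\tO(d_\Pi)$.

Given $\beta$, run the procedure with $\beta_t=\beta$ and $T=\lceil5\alpha^{-2}\log(2K)\rceil$, computing $y_t$ in the second empirical model. Then $|e_t(i)|\le\alpha H$ for all $\beta$, $t$ and $i$. By Lemma~\ref{lem:mw}, the uniform mixture of $\pi_1,\dots,\pi_T$ has $(0,\epsilon)$-regret at $\beta$ whenever $\beta\in B_\zeta$.
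\end{proof}

\section{Obtaining Lower Bounds}\label{sec:lower}

The proof of Theorem~\ref{thm:policy} ends with a union bound over $\Pi$. One might hope to remove it by chaining as well. In this section, we show that no algorithm can avoid its cost.

\subsection{Bound from Decoding the Dynamics}

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property. If $\gamma\ge1/2$, $A\ge2$, $\min\{S,K\}\ge C\log A$, $\zeta\le H/8$ and $\epsilon\le H/(C\log^2A)$, then
\begin{align*}
n_V&\ge\frac{n_0}C\min\{S,\log K\},\\
n_\Pi&\ge\frac{n_0}C\min\Big\{S,\,K,\,\frac{\log K}{\kappa^2\log(1/\kappa)}\Big\}.
\end{align*}
\end{theorem}

The instances combine slowly exiting states, as in \cite{azar}, with nearly uniform transitions, as in \cite{jin}. The new element is that the initial distribution dictates what a good policy must do. Hadamard constraints force it to follow a prescribed sign pattern. It can then meet one further constraint only if it knows how that pattern correlates with the unknown transitions.

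\begin{proof}
Put
\[
\ell=\lceil\log_2A\rceil,\quad\eta=32\kappa,\quad\vartheta=200\eta,\quad p=\frac{\gamma}{1+\gamma}.
\]
Then $p\in[1/3,1/2]$. For large enough $C$, the assumptions give
\begin{equation}\label{eq:small}
\begin{gathered}
\vartheta\le\min\{0.01,\,4\zeta/H\},\qquad\ell^2\eta\le0.005,\\
2\ell+2\le\min\{S/4,\,K/2\}.
\end{gathered}
\end{equation}
We build a \emph{value family} and a \emph{policy family}. Each uses an integer $m\le S/8$ and a set $\Hd\subseteq\{\pm1\}^m$ with $\Hd=-\Hd$ and $|\Hd|\le K/2$, chosen in Steps 3 and 4. On $\Real^m$, write $\langle u,v\rangle=\frac1m\sum_zu(z)v(z)$ and $|u|_1=\frac1m\sum_z|u(z)|$.

\emph{Step 1: The instances.}
Give each action $a$ a distinct code word $\chi(a)\in\{\pm1\}^\ell$ and a sign $\sgn(a)$, with both signs occurring. The following states are absorbing:
\begin{itemize}
\item outcome states $(z,y)\in[m]\times\{\pm1\}$;
\item target states $(z,e)\in[m]\times\{\pm1\}$;
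\item code states $(j,e)\in[\ell]\times\{\pm1\}$;
\item one reserve state.
\end{itemize}
The remaining states, at least $S/4$ in number, are sources. The unknown parameter $\sigma$ consists of a vector $\sigma_{s,a}\in\{\pm1\}^m$ for each source $s$ and action $a$. From $(s,a)$, the process stays at $s$ with probability $\gamma$. It moves to outcome $(z,y)$ with probability
\[
(1-\gamma)\,\frac{1+\vartheta y\sigma_{s,a}(z)}{2m}.
\]

All thresholds are zero. At the reserve state, a positive action gives reward $1$ and utility $0$ in every constraint. A negative action gives reward $0$ and utility $8\zeta/H$ in every constraint. At all other states the reward is zero, and the utilities are the following functions, which vanish where unspecified.
\begin{itemize}
\item For each $j\in[\ell]$, a \emph{code utility} equals $\chi_j(a)/\ell$ at sources and $-(1-p)e$ at code state $(j,e)$. Its negative is also included.
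\item For each $h\in\Hd$, a \emph{steering utility} equals $-p\,h(z)e$ at target $(z,e)$. At outcome $(z,y)$, it equals $h(z)y$ in the value family and $h(z)\sgn(a)$ in the policy family.
\item In the policy family, a \emph{probe utility} equals $y\,\sgn(a)$ at outcome $(z,y)$. Its negative is also included.
\end{itemize}
There are at most $K$ constraints, and we repeat one of them to reach $K$. Only the kernel depends on $\sigma$.

\emph{Step 2: The initial distributions.}
A \emph{query} consists of a source $s$, an action $a^*$ and a vector $v\in[-1,1]^m$. Its initial distribution $\beta$ is the average of four distributions:
\begin{itemize}
\item the point mass at $s$;
\item the point mass at the reserve state;
\item the uniform distribution on the code states $(j,\chi_j(a^*))$;
\item the distribution with mass $(1+ev(z))/(2m)$ on target $(z,e)$.
\end{itemize}
Since $s$ is fixed within a query, we abbreviate $\sigma_a=\sigma_{s,a}$.

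For a policy $\pi$, let $x\in[0,1]$ be its discounted frequency of negative actions at the reserve state. Then
\[
\tfrac4HV_r^\pi(\beta)=1-x,\qquad\tfrac4HV_{c_i}^\pi(\beta)=X_i+\tfrac{8\zeta}Hx,
\]
where $X_i$ collects the contributions of the other states. The number $x$ can be chosen independently of $X$. The $X_i$ come in opposite pairs, so $\pi$ is feasible exactly when $\|X\|\le8\zeta x/H$. Let $X^*=\min_\pi\|X\|$. If $X^*\le4\zeta/H$, then taking $x=1$ shows $\beta\in B_\zeta$, and
\begin{equation}\label{eq:vstar}
V^*(\beta)=\frac H4-\frac\epsilon\eta X^*.
\end{equation}
In that case, a policy with $(0,\epsilon)$-regret has $\|X\|\le X^*+\eta$.

Define the probability vector
\[
q(a)=(1-\gamma^2)\sum_t\gamma^t\Pr(S_t=s,A_t=a\mid S_0=s).
\]
It depends on $\pi$ but not on $\sigma$, because the holding probability is always $\gamma$. Consider the discounted occupation measure from $s$, normalized to mass one. It gives mass $(1-p)q(a)$ to $(s,a)$, and mass
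\begin{equation}\label{eq:occ}
p\,q(a)\,\frac{1+\vartheta y\sigma_a(z)}{2m}
\end{equation}
to outcome $(z,y)$ entered through action $a$.

The $j$th code utility therefore has
\[
|X_i|=\frac{2(1-p)}\ell\,q\{a:\chi_j(a)\ne\chi_j(a^*)\}.
\]
Summing over $j$ gives
\begin{equation}\label{eq:code}
1-q(a^*)\le\ell^2\|X\|.
\end{equation}

In the next two steps we prove the following \emph{decoding property} for a finite set of queries. If one output is correct on all these queries for both $\sigma$ and $\sigma'$, then $\dist(\sigma_{s,a},\sigma'_{s,a})\le0.1$ for every source $s$ and action $a$. Here $\dist$ is the fraction of coordinates that differ.

\emph{Step 3: The value family.}
Take $m=\lfloor\min\{\log_2(K/2),S/8\}\rfloor$ and $\Hd=\{\pm1\}^m$. Use the queries with $v\in\{\pm\vartheta\}^m$. By Equation~\eqref{eq:occ}, the steering utility of $h$ has $X_i=p\langle h,\vartheta\bar\sigma-v\rangle$, where $\bar\sigma=\sum_aq(a)\sigma_a$. The maximum over $h$ is $p|\vartheta\bar\sigma-v|_1$. Always playing $a^*$ shows $X^*\le\vartheta$, so Equation~\eqref{eq:vstar} applies to every query and every $\sigma$.

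Consider the query with $v=\vartheta\sigma'_{a^*}$. Under $\sigma'$ it has $X^*=0$. If one estimate is $\epsilon$-accurate for both models, then $X^*\le2\eta$ under $\sigma$. A policy attaining this minimum satisfies
\[
|\bar\sigma-\sigma'_{a^*}|_1\le6\eta/\vartheta=0.03.
\]
By Equation~\eqref{eq:code}, it also satisfies $|\bar\sigma-\sigma_{a^*}|_1\le4\ell^2\eta\le0.02$. The decoding property follows.

\emph{Step 4: The policy family.}
Let $k$ be the largest power of two not exceeding $\min\{\vartheta^{-2},K/4,S/8\}$. Put
\[
d=\Big\lfloor\min\Big\{\frac{\log(K/2)}{\log(2k)},\frac S{8k}\Big\}\Big\rfloor\ge1,\qquad m=kd.
\]
If $\vartheta^{-2}\ge\min\{K/4,S/8\}$, then $m\ge\min\{K,S\}/16$. Otherwise $k\ge\vartheta^{-2}/2$. In both cases,
\[
m=\Omega\Big(\min\Big\{S,\,K,\,\frac{\log K}{\kappa^2\log(1/\kappa)}\Big\}\Big).
\]
Split $[m]$ into $d$ blocks of size $k$. Let $\Hd$ contain the vectors that equal, on each block, a row of a fixed $k\times k$ Hadamard matrix or its negative. Then $|\Hd|=(2k)^d\le K/2$.

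By Parseval's identity on a block, some signed row has average product with $u$ at least $k^{-1/2}$ times the root mean square of $u$ on that block. Averaging over blocks gives
\begin{equation}\label{eq:had}
\max_{h\in\Hd}\langle h,u\rangle\ge|u|_1/\sqrt k\qquad\forall u\in\Real^m.
\end{equation}

Use the queries with $v\in\{0,\pm\frac12\}^m$. Each has $X^*=0$ under every $\sigma$. Indeed, play $a^*$ at the source, and at outcome $(z,y)$ play a random action with mean sign $v(z)/(1+\vartheta y\sigma_{a^*}(z))$. By Equation~\eqref{eq:occ}, every $X_i$ then vanishes.

Now take $v=(\sigma_{a^*}-\sigma'_{a^*})/4$, and let $\pi$ have $(0,\epsilon)$-regret at this query under both $\sigma$ and $\sigma'$. Then $\|X\|\le\eta$ in both models.

Let $\varphi(a,z,y)\in[-1,1]$ be the discounted mean sign that $\pi$ plays at outcome $(z,y)$ after entering through $a$. This number does not depend on $\sigma$, because $\sigma$ affects the probability of each such history only through the common factor $1+\vartheta y\sigma_a(z)$. Write
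\[
q(a)\varphi(a,z,y)=u_a(z)+y\,w_a(z),
\]
so that $|u_a(z)|,|w_a(z)|\le q(a)$. Under $\sigma$, the steering and probe values of $X_i$ are respectively
\begin{gather*}
p\,\Big\langle h,\sum_a(u_a+\vartheta\sigma_aw_a)-v\Big\rangle,\\
p\sum_a\big(\langle\mathbf 1,w_a\rangle+\vartheta\langle\sigma_a,u_a\rangle\big).
\end{gather*}
The first expression, with Equations~\eqref{eq:small}, \eqref{eq:code} and~\eqref{eq:had}, gives
\[
|u_{a^*}-v|_1\le3\eta\sqrt k+\ell^2\eta+\vartheta\le0.03.
\]
Subtracting the probe values of the two models, and bounding the terms with $a\ne a^*$ by Equation~\eqref{eq:code}, gives
\[
|\langle\sigma_{a^*}-\sigma'_{a^*},u_{a^*}\rangle|\le6\eta/\vartheta+2\ell^2\eta\le0.04.
\]
Therefore
\[
\dist(\sigma_{a^*},\sigma'_{a^*})=\langle\sigma_{a^*}-\sigma'_{a^*},v\rangle\le0.04+2(0.03)=0.1,
\]
which is the decoding property.

\emph{Step 5: Counting samples.}
Suppose an algorithm uses at most $n$ samples and succeeds with probability at least $3/4$. Let $\widehat\sigma$ be a parameter for which its output is correct on all the queries above, or a default if there is none. By the decoding property, the expected fraction of wrong coordinates of $\widehat\sigma$ is at most $0.1+0.25=0.35$.

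We compare this with Assouad's method \cite{tsybakov}. Let $N_{s,a}$ be the number of samples drawn at $(s,a)$. By the chain rule, flipping $\sigma_{s,a}(z)$ changes the law of the observations by a Kullback--Leibler divergence of
\[
\frac{\E_\sigma N_{s,a}}{Hm}\,\vartheta\log\frac{1+\vartheta}{1-\vartheta}\le\frac{3\vartheta^2\,\E_\sigma N_{s,a}}{Hm}.
\]
The error probabilities for this coordinate under the two models sum to at least one minus their total variation distance. Average over $\sigma$, over $z$, and over the source pairs, of which there are at least $SA/4$. The inequalities of Pinsker and Jensen give
\[
0.35\ge\frac12\Big(1-\sqrt{\frac{6\vartheta^2n}{SAHm}}\Big).
\]
Hence $n\ge0.015\,SAHm/\vartheta^2=\Omega(n_0m)$. The two choices of $m$ give the two bounds.
\end{proof}

\subsection{Comparison of Bounds}

In the parameter range of Theorem~\ref{thm:lower}, we have shown that
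\[
n_V=\widetilde\Theta(n_0d_V),\qquad n_\Pi=\widetilde\Theta(n_0d_\Pi).
\]
Table~\ref{tab:compare} places these rates next to the known one.

\begin{table}[h!]
\centering
\begin{tabular}{@{}ll@{}}
\toprule
\textbf{Task} & \textbf{Samples}\\
\midrule
Policy, one $\beta$, $K=1$ \cite{vaswani} & $n_0$\\
Values, all $\beta$ & $n_0\min\{S,\log K\}$\\
Policies, all $\beta$ & $n_0\min\{S,K,\kappa^{-2}\log K\}$\\
\bottomrule
\end{tabular}
\caption{Minimax sample complexity, up to logarithms of $S$, $A$, $H$ and $1/\kappa$.}
\label{tab:compare}
\end{table}

When $K$ is polynomial in $SA$, the whole function $V^*$ can be learned from $\tO(n_0)$ samples. The cost of policies instead grows linearly in $K$, until $K$ reaches about $\min\{S,\kappa^{-2}\}$. If $S$ and $K$ both exceed $\kappa^{-2}\log K$, this cost scales as $\epsilon^{-4}$. For fixed $S$ and $K$, it returns to $\epsilon^{-2}$ as $\epsilon\to0$, with the factor $\min\{S,K\}$.

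A lower bound with the factor $\min\{S,K\}$ is stated in \cite{wu} for episodic multi-objective exploration. Such a factor is to be expected when the weights can encode arbitrary rewards on $K$ states \cite{jin}. Proposition~\ref{prp:lag} shows that, in our sampling model, it does not arise for convex combinations of uniformly bounded objectives. The factor $K$ in $n_\Pi$ has a different cause, namely the need to meet each constraint separately.

\section{Applications to changing initial distributions}

Theorem~\ref{thm:lower} concerns policies chosen from offline data alone. We now let the controller observe its own episodes. Episode $t$ starts from $\beta_t\in B_\zeta$, which is hidden from the controller. It may depend on $P$, on the offline data and on earlier episodes. The controller sees the first $\lceil H\log(2/\alpha)\rceil$ steps of each episode.

\begin{theorem}\label{thm:adapt}
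After $\tO(n_0(d_V+\log(2/\delta)))$ offline samples, the procedure of Section~\ref{sec:policy} has the following guarantee. For any fixed
\[
T\ge128\,\alpha^{-2}\log\frac{4(K+1)}\delta
\]
and any such sequence $\beta_1,\dots,\beta_T$, Equation~\eqref{eq:avg} holds with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prp:lag} with failure probability $\delta/2$. Let $y_t(i)$ be the discounted sum of $c_i$ over the observed part of episode $t$. Given the past and $\beta_t$, its bias is at most $\alpha H/2$.

The centered parts of $e_t(1),\dots,e_t(K)$ and $w_t^\top e_t$ form $K+1$ martingale difference sequences bounded by $2H$. By the maximal Azuma inequality, all their partial sums are at most $\alpha HT/4$ in absolute value, except with probability
\[
2(K+1)e^{-\alpha^2T/128}\le\delta/2.
\]
Including the bias, every interval sum is then at most $\alpha HT$ in absolute value. Lemma~\ref{lem:mw} applies.
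\end{proof}

The constraints here hold on average over the episodes, and not necessarily in each one. If $\beta_t=\beta$ for all $t$, the uniform mixture of $\pi_1,\dots,\pi_T$ has $(0,\epsilon)$-regret at $\beta$. A new initial distribution thus costs only $\tO(H\kappa^{-2}\log(2K/\delta))$ further transitions, a number that does not depend on $S$ or $A$. Without this feedback, the offline sample must grow by a factor of about $d_\Pi/d_V$.

\section{Conclusion}

We determined, up to logarithmic factors, the sample complexity of solving a CMDP for all initial distributions. Optimal values can be learned at a cost logarithmic in the number of constraints. Feasible near-optimal policies can require a cost that is linear in this number, or that scales as $\epsilon^{-4}$. A number of deployment episodes independent of the state and action spaces closes the gap.

Two questions remain open. Our upper bounds output mixtures of stationary policies, and we do not know whether the same rate is attainable when each $\pi_\beta$ must itself be stationary. We also do not know the exact trade-off between offline samples and deployment episodes between the regimes of Theorems~\ref{thm:policy} and~\ref{thm:adapt}.

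\end{document}
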